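# Local hull correction and minimax volume estimation from a single track

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion reflected in an unknown set $S\subset\mathbb R^D$ is recorded at $n$ equally spaced times during a period $T$. Its invariant density and its diffusion matrix are unknown. We determine the minimax rate for estimating the volume of $S$ under the rolling ball condition. When $D\ge3$, it is $n^{-\frac{D+3}{2D+2}}+T^{-\frac{D+3}{2D-4}}$. In the plane, it is $n^{-5/6}+e^{-\Theta(\sqrt T)}$. Thus $n$ strongly dependent positions give the area of a home range at the same rate as $n$ independent ones once $T$ exceeds a multiple of $\ln^2n$, and a duration of this order is necessary. The estimator corrects the volume of a hull with local density estimates computed along the same track. The usual correction can be polynomially slower, even when it is given the true density. The lower bounds hold for standard reflected Brownian motion, for all $1\le T\le n$.

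## 1 Introduction

The area of a home range is one of the main quantities extracted from animal tracking data. It is commonly obtained from a hull of the recorded positions, such as the local convex hull of [15]. For independent observations the theory is well developed. The volume of the convex or $r$-convex hull has a bias of order $n^{-2/(D+1)}$, and a correction that counts extreme observations reaches the minimax rate $n^{-(D+3)/(2D+2)}$. See [14] and [4] for convex sets, and [2] for the rolling ball condition. Aaron and Garrido [1] applied the correction of [4] inside small balls. They obtained a density estimator that remains valid up to the boundary of an unknown support, and used it on the positions of a panther. All these proofs rest on independence, which tracking data do not have.

Much less is known about **estimation from a track**. The usual mathematical model is a reflected diffusion observed during a time $T$, which is proportional to the number of crossings of the range. Set estimation in this model began in [8] and was continued in [9] and [7]. The rates obtained there are powers of $T$. A standard argument thins the track to nearly independent positions, so that it counts for at most $T$ observations. For the volume this gives at best $T^{-(D+3)/(2D+2)}$, however large $n$ is. The loss of effective sample size is also a central concern in ecology [13]. More recently, [16] used capacities to study the recovery of the homology of $S$, and [22] showed that planar barriers are located much faster from high-frequency data than at a fixed frequency. We know of no minimax rate for the volume in this model, nor of a bias correction that is valid along a track.

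The difficulty lies in **the fluctuations of the occupation time**. Let $\hat C\subset S$ be a hull of the first half of the track, and let $f$ be the invariant density. The correction of [14] and [2] estimates $|S\setminus\hat C|$ by counting the later observations that fall outside $\hat C$, with weights estimating $1/f$. But the time spent near $\partial S$ has relative fluctuations of order $T^{-1/2}$. If $D=2$ and $T\asymp\ln^2n$, the count is therefore accurate only to a relative error $1/\ln n$, whereas the optimal rate requires $n^{-1/6}$.

We let the track compensate for its own fluctuations, locally. Take successive blocks of indices $I_1,\dots,I_K$, of sizes $m_1,\dots,m_K$, in the second half of the track. From block $k$, compute a density estimator $\hat f_k$ in the spirit of [1], using a small set that is known to lie in $S$. For a constant $\gamma>0$, put

$$\hat V=|\hat C|+\sum_{k=1}^K\frac{\gamma}{m_k}\sum_{i\in I_k}\mathbb I_{X_i\notin\hat C}\prod_{l<k}\big(1-\gamma\hat f_l(X_i)\big).\tag{1}$$

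**Remarks:**

1. If every $\hat f_l$ were equal to $f$, the weights would form the geometric series of $1/f$. Such series with random factors are a known way to estimate a reciprocal without bias [21].
2. A block that stays too long near a piece of the boundary counts too many points there. It also lowers the weights of the later blocks at that place, by a matching amount. The $\hat f_l$ need not even be consistent.
3. Estimated weights are known to outperform the true ones in Monte Carlo integration, also for Markov designs [3]. Here the domain of integration is unknown, and the mixing time, counted in observations, may be almost as large as $n$.

Our results are the following.

1. The estimator attains the rates given in the abstract under a single variance inequality. This inequality holds for i.i.d. samples and for reversible reflected diffusions with measurable coefficients (Proposition 1 and Theorem 1).
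2. No estimator does better, even if the motion is known to be a standard reflected Brownian motion (Theorem 2). In particular, the information carried by the reflections does not improve the i.i.d. rate.
3. The i.i.d. rate is attainable from a duration of order $\ln^2n$ when $D=2$, and of order $n^{(D-2)/(D+1)}$ when $D\ge3$, and not earlier (Corollary 1). At these durations the usual correction is polynomially slower (Proposition 2).

Section 2 gives the models and the results. Section 3 discusses computation and scope. The proofs are in Section 4, and the geometric and analytic tools are in the appendices.

## 2 Volume estimation from a track

### 2.1 Geometric assumptions and statistical model

Throughout, $D\ge2$, $1\le T\le n$, and $\tau=T/n$ is the time step. We write $|A|$ for the Lebesgue measure of $A$ and $B(x,r)$ for a closed ball. Fix $r_0>0$ and $R\ge5r_0$.

**Definition 1** (Supports). *The class $\mathcal S$ consists of the connected compact sets $S\subset B(0,R)$ that are the closure of their interior and have the following property. Every point of $\partial S$ lies on the boundary of a ball of radius $r_0$ contained in $S$, and on the boundary of an open ball of radius $r_0$ disjoint from $S$.*

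Time averages of a diffusion are governed by a negative Sobolev norm [18]. We use

$$\|\phi\|_{-1}=\sup\Big\{\int\phi u:\ u\in C_c^\infty(\mathbb R^D),\ \int(u^2+\|\nabla u\|^2)\le1\Big\}.$$

**Definition 2** (Diffusive mixing). *A random sequence $X_1,\dots,X_n$ in $S$ is $\kappa$-diffusive with density $f$ if the following holds for all integers $s\ge0$ and $m\ge1/\tau$ with $s+2m\le n$. The conditional law given $X_1,\dots,X_s$ satisfies, for all bounded Borel $\phi$ vanishing outside $S$,*

$$\mathbb E\Big[\Big(\frac1m\sum_{i=s+m+1}^{s+2m}\phi(X_i)-\int\phi f\Big)^2\,\Big|\,X_1,\dots,X_s\Big]\le\kappa\Big(\frac{\|\phi\|_2^2}{m}+\frac{\|\phi\|_{-1}^2}{m\tau}\Big).\tag{2}$$

The function $\phi$ may thus depend on $X_1,\dots,X_s$. Neither stationarity nor the Markov property is required.

**Definition 3.** *Let $\beta=\max(1,(D-1)/2)$. The law of $(X_1,\dots,X_n)$ belongs to the model $\mathcal M$ if:*

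1. *the sequence takes its values in some $S\in\mathcal S$ and is $\kappa$-diffusive with a density $f$ that vanishes outside $S$;*
2. *$0<f_{\min}\le f\le f_{\max}$ on $S$, and $f|_S$ is the restriction of a function on $\mathbb R^D$ whose Hölder norm of order $\beta$ is at most $L$.*

Here order $\beta$ means that the derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. For $D\le3$, condition 2 asks for a Lipschitz density bounded below, as in the first model of [1].

**Proposition 1.** *Let $S\in\mathcal S$ and let $f$ be a probability density on $S$ satisfying condition 2. Let $a(x)$ be a bounded measurable field of symmetric matrices with $a\ge a_0\mathrm{Id}$, $a_0>0$. Let $Y$ be the reflected diffusion with Dirichlet form*

$$\mathcal E(u)=\tfrac12\int_S\langle a\nabla u,\nabla u\rangle f,\qquad u\in H^1(\mathring S)\subset L^2(f),$$

*and with any initial law. Then $X_i=Y_{i\tau}$ is $\kappa$-diffusive, where $\kappa$ depends only on $D,r_0,R,f_{\min},f_{\max},L$ and $a_0$. An i.i.d. sample from $f$ is $f_{\max}$-diffusive for every $T$.*

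The choice $a=\mathrm{Id}$ gives reflected Brownian motion with drift $\frac12\nabla\ln f$, as in [7] and [9]. The lower bounds will be proved in a much smaller model.

**Definition 4.** *In the model $\mathcal M_0$, $X_i=Y_{i\tau}$, where $Y$ is a stationary standard Brownian motion, normally reflected in some $S\in\mathcal S$.*

We take $f_{\min}$ small enough and $f_{\max},L,\kappa$ large enough that $\mathcal M_0\subset\mathcal M$. The letters $c$ and $C$ denote positive constants that depend only on $D$ and on the constants of the models, and never on $n$ or $T$.

### 2.2 Main theoretical results for model $\mathcal M$

The estimator uses two large constants $b,M\ge1$, which depend only on the model. Its basic scale is

$$w=\max\big(n^{-\frac1{D+1}},T^{-\frac1{D-2}}\big)\ \text{ if }D\ge3,\qquad w=\max\big(n^{-\frac13},e^{-\sqrt T/b}\big)\ \text{ if }D=2.$$

Set $\gamma=1/f_{\max}$, $q=1-f_{\min}/(2f_{\max})$ and

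$$K=\Big\lceil\frac{D\ln(1/w)}{\ln(1/q)}\Big\rceil,\qquad m_k=\Big\lfloor\frac{n}{12\min(k^2,K)}\Big\rfloor,\qquad h_k=Mk^2w.$$

*The hull.* Let $n_0=\lfloor n/2\rfloor$. The set $\hat C$ is the $r_0$-convex hull of $X_1,\dots,X_{n_0}$, that is, the complement of the union of the open balls of radius $r_0$ containing none of these points. It is contained in $S$.

*The blocks.* After $n_0$, take consecutive blocks of $2m_1,\dots,2m_K$ indices. They fit because $\sum_k2m_k\le n/2$. Let $I_k$ be the second half of block $k$.

*The local density estimators.* Given $x$, choose by a fixed rule a point $y\in(h_k/\sqrt D)\mathbb Z^D$ with $\|y-x\|\le4h_k$ and $B(y,h_k)\subset\hat C$. Let $W_k(x,\cdot)$ vanish outside this ball. On the ball, let it be the polynomial of degree less than $\beta$ such that $\int W_k(x,z)P(z)\,dz=P(x)$ for every polynomial $P$ of degree less than $\beta$. If there is no such $y$, set $W_k(x,\cdot)=0$. Define

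$$\hat f_k(x)=\frac1{m_k}\sum_{i\in I_k}W_k(x,X_i).$$

For $D\le3$, this is the proportion of the block that falls in the ball, divided by the volume of the ball.

We estimate more generally $V(\psi)=\int_S\psi$, where $\psi$ is a known Borel function with $|\psi|\le1$. For instance, $\psi$ may be the indicator of a habitat type. Put $\rho_0=\psi$, $\rho_k=\rho_{k-1}(1-\gamma\hat f_k)$ and

$$\hat V(\psi)=\int_{\hat C}\psi+\sum_{k=1}^K\frac\gamma{m_k}\sum_{i\in I_k}\rho_{k-1}(X_i)\,\mathbb I_{X_i\notin\hat C}.\tag{3}$$

This value is truncated to the interval $[-|B(0,R)|,|B(0,R)|]$, and is set to $0$ if some $m_k$ vanishes. For $\psi=1$ we recover (1).

**Theorem 1.** *For $b$ and $M$ large enough, for all $1\le T\le n$, all laws in $\mathcal M$ and all $|\psi|\le1$,*

$$\mathbb E\big(\hat V(\psi)-V(\psi)\big)^2\le Cw^{D+3}.$$

### 2.3 Main theoretical results for model $\mathcal M_0$

**Theorem 2.** *Let $1\le T\le n$.*

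1. *Every estimator $\check V$ based on the whole path $(Y_t)_{0\le t\le T}$ satisfies*
$$\sup_{\mathcal M_0}\mathbb E(\check V-|S|)^2\ge\begin{cases}c\,T^{-\frac{D+3}{D-2}}&\text{if }D\ge3,\\ c\,e^{-C\sqrt T}&\text{if }D=2.\end{cases}$$
2. *Every estimator $\check V$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathcal M_0}\mathbb E(\check V-|S|)^2\ge c\,n^{-\frac{D+3}{D+1}}.$$

The second point does not follow from the i.i.d. lower bound of [2], because the transition kernel depends on $S$. A piece of the boundary acts on the observations even when none of them falls near it.

**Corollary 1.** *Let $\mathcal R(n,T)$ be the minimax root mean squared error for $|S|$, over $\mathcal M_0$, over $\mathcal M$, or over any model between them. For all $1\le T\le n$,*

$$\mathcal R(n,T)\asymp n^{-\frac{D+3}{2D+2}}+T^{-\frac{D+3}{2D-4}}\qquad\text{if }D\ge3,$$

$$c\big(n^{-5/6}+e^{-C\sqrt T}\big)\le\mathcal R(n,T)\le C\big(n^{-5/6}+e^{-c\sqrt T}\big)\qquad\text{if }D=2.$$

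This follows at once from the two theorems. In dimension 3 the rate is $n^{-3/4}+T^{-3}$, whereas thinning gives $T^{-3/4}$. In the plane, with $T$ a large multiple of $\ln^2n$, it is $n^{-5/6}$, whereas thinning gives $(\ln n)^{-5/3}$. The duration $\ln^2n$ has the order of a planar cover time at a resolution polynomial in $1/n$, see [11] and [22]. So the bias correction needs no more time, up to a constant, than the exploration of the boundary.

The last result shows that the random weights in (1) cannot be replaced by the quantity they estimate.

**Proposition 2.** *In the model $\mathcal M_0$, let $S$ be a ball, and let $T$ be large enough that $w=n^{-1/(D+1)}$. Put $m=\lfloor n/4\rfloor$ and*

$$\tilde V=|\hat C|+\frac1m\sum_{i=n-m+1}^n\frac{\mathbb I_{X_i\notin\hat C}}{f(X_i)}.$$

*Then, for $n$ large enough, $\mathbb E(\tilde V-|S|)^2\ge c\,n^{-4/(D+1)}/T$.*

Hence $\tilde V$ is suboptimal whenever $T=o(n^{(D-1)/(D+1)})$ in this regime. In the plane, with $T$ a large multiple of $\ln^2n$, its error is at least of order $n^{-2/3}/\ln n$.

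## 3 Computation and scope

Only one hull is computed. The weights $\rho_k$ are needed only at the observations that fall outside it. For $D\le3$, each weight requires $O(\ln n)$ counts in balls. We report no numerical experiments.

The tuning uses the constants of the model, and we do not study its data-driven choice. The constant in the planar exponent is not determined. The results concern a range with a hard boundary, observed without measurement error. They do not cover the area of an inner isopleth.

## 4 Proofs

### 4.1 Notations and error decomposition

Let $G(r)=r^{2-D}$ if $D\ge3$, and $G(r)=\ln(e+1/r)$ if $D=2$. For $x\in S$, let $\delta(x)=d(x,\partial S)$ be its depth. The elementary geometric facts (G1)–(G3) are listed in Appendix A.

Because of the truncation, it suffices to prove Theorem 1 for the untruncated estimator and for $w\le w_0$. The constant $w_0$ is chosen after $b$ and $M$. By the definition of $w$,

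$$nw^{D+1}\ge1,\qquad Tw^{D-2}\ge1,\qquad\text{and}\quad T\ge b^2\ln^2(1/w)\ \text{ if }D=2.\tag{4}$$

For $w_0$ small it follows that, for all $k\le K$,

$$m_k\ge\frac{n}{24\min(k^2,K)}\ge\frac1\tau,\qquad w\le h_k\le CMw\ln^2(1/w)\le r_0/3.\tag{5}$$

Let $\mathcal F_k$ be generated by the observations up to the end of block $k$, with $\mathcal F_0=\sigma(X_1,\dots,X_{n_0})$. The missing set $A=S\setminus\hat C$ and the event

$$\Omega=\{\text{every }x\in S\text{ with }\delta(x)\ge w\text{ belongs to }\hat C\}$$

are $\mathcal F_0$-measurable.

By (G1), every $x\in S$ is within $3h_k$ of a point of depth at least $3h_k$. That point is within $h_k/2$ of a grid point, which on $\Omega$ is an admissible center $y$. Scaling and Taylor's formula then give, on $\Omega$ and for all $x\in S$,

$$|W_k(x,z)|\le Ch_k^{-D}\mathbb I_{\|x-z\|\le5h_k},\qquad\int W_k(x,\cdot)=1,\qquad\Big|\int W_k(x,\cdot)f-f(x)\Big|\le Ch_k^\beta.\tag{6}$$

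Put $g_k=\rho_k\mathbb I_A$ and

$$\phi_k(z)=g_{k-1}(z)-\int g_{k-1}(x)W_k(x,z)\,dx,\qquad\varepsilon_k=\frac1{m_k}\sum_{i\in I_k}\phi_k(X_i).$$

The function $\phi_k$ is bounded, is $\mathcal F_{k-1}$-measurable, and vanishes outside $S$. Since $g_{k-1}-g_k=\gamma g_{k-1}\hat f_k$, we have $\int_A\psi=\int g_K+\gamma\sum_k\int g_{k-1}\hat f_k$. Comparing with (3) gives the exact identity

$$\hat V(\psi)-V(\psi)=\gamma\sum_{k=1}^K\varepsilon_k-\int g_K.\tag{7}$$

The function $\phi_k$ is the difference between $g_{k-1}$ and a rearrangement of its mass over distances of order $h_k$. This will make it insensitive to the occupation fluctuations at larger scales.

Finally, define on $S$

$$\omega(x)=\big(1+\delta(x)/w^2\big)^{-2},\qquad\|g\|_*^2=\int_S\frac{g^2}{\omega}.$$

By Proposition 3, $\int_S\omega\le Cw^2$. So, for $g$ vanishing outside $S$,

$$\|g\|_2\le\|g\|_*,\qquad\|g\|_1\le Cw\|g\|_*.\tag{8}$$

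### 4.2 Bounds on the missing set

**Lemma 1.** *Let $Q\subset S$ be a rectangular box with $D-1$ sides of length $\ell$. Then*

$$\mathbb P(X_i\notin Q\text{ for all }i\le n_0)\le2\exp\big(-c\min(n|Q|,\,T/G(\ell))\big).$$

*Proof.* By Proposition 3, $\|\mathbb I_Q\|_{-1}^2\le C|Q|^2G(\ell)$. Take $m=\lceil C_1(1/|Q|+G(\ell)/\tau)\rceil$. For $C_1$ large, $m\ge1/\tau$, because $G(\ell)\ge G(2R)$. By (2) and Chebyshev's inequality, a block of $2m$ consecutive observations misses $Q$ with conditional probability at most

$$\frac{\kappa}{f_{\min}^2}\Big(\frac1{m|Q|}+\frac{CG(\ell)}{m\tau}\Big)\le\frac12 .$$

Apply this to $\lfloor n_0/(2m)\rfloor$ successive blocks. ∎

**Lemma 2.** *If $b$ is large enough, then $\mathbb P(\Omega^c)\le Cw^{D+3}$, and $\mathbb P(\{x\in A\}\cap\Omega)\le C\omega(x)^2$ for all $x\in S$.*

*Proof.* We construct a finite family of unavoidable sets, as in [2]. Let $0<t\le r_0/D$ and $\delta(x)\ge t$. By (G1) there is a ball $B(o,r_0)\subset S$ with $\|x-o\|\le r_0-t$. Take orthonormal coordinates centered at $x$, with $o$ on the last axis. Set

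$$\ell_D=t/4,\qquad\ell_i=\sqrt{r_0t/(16D)}\ge\ell_D\quad(i<D).$$

For $\sigma\in\{-1,1\}^D$, let $Q_\sigma=\{y:\ \ell_i/2\le\sigma_iy_i\le\ell_i\text{ for all }i\}$. These boxes lie in $S$, since their points satisfy

$$\|y-o\|^2\le(r_0-3t/4)^2+r_0t/16<r_0^2.$$

We claim that $B(x,t/16)\subset\hat C$ if every $Q_\sigma$ contains one of $X_1,\dots,X_{n_0}$. Let $\|z\|\le t/16$, and consider an open ball of radius $r_0$ containing $z$. Its center is $z+su$, with $\|u\|=1$ and $0\le s<r_0$. Let $\sigma$ be the vector of signs of $u$. For $y\in Q_\sigma$,

$$\langle y-z,u\rangle\ge\frac t8-\frac t{16}=\frac t{16},\qquad\|y-z\|^2\le\Big(\frac14+\frac1{16}\Big)^2r_0t<\frac{r_0t}8 .$$

Thus $\|y-z-r_0u\|<r_0$ and $\|y-z\|<r_0$. By convexity, $\|y-z-su\|<r_0$. The ball therefore contains $Q_\sigma$, which proves the claim.

Now write $t=\lambda^2w^2$ with $\lambda\ge1$. By (4), $nt^{(D+1)/2}\ge\lambda$. Also $T/G(\sqrt t)\ge\lambda$ if $D\ge3$, and $T/G(\sqrt t)\ge\frac12b^2\ln(1/w)$ if $D=2$. For $b$ large, Lemma 1 gives

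$$\mathbb P\big(B(x,t/16)\not\subset\hat C\big)\le C\big(e^{-c\lambda}+w^{2D+3}\big).\tag{9}$$

The set $\{\delta\ge w\}$ is covered by $Cw^{-D}$ balls of radius $w/16$ centered in it. So (9) with $t=w$ gives the first bound.

The second bound is trivial if $\delta(x)\le w^2$ or $\delta(x)\ge w$. Otherwise apply (9) with $t=\delta(x)$. Then $w\le\lambda^{-2}$, so the right side is at most $C\lambda^{-8}\le C\omega(x)^2$. ∎

### 4.3 Bounds on the weights and on $\phi_k$

**Lemma 3.** *If $b$ and $M$ are large enough, then $\mathbb E[\|g_k\|_*^2\,\mathbb I_\Omega]\le Cq^{2k}w^2$ for $0\le k\le K$.*

*Proof.* Work on $\Omega$ and fix $x\in S$. By (2), (6) and Proposition 3,

$$\mathbb E\big[(\hat f_k(x)-f(x))^2\mid\mathcal F_{k-1}\big]\le C\Big(\frac1{m_kh_k^D}+\frac{G(h_k)}{m_k\tau}+h_k^{2\beta}\Big),$$

where $C$ does not depend on $b$ or $M$. We bound the three terms with (4) and (5).

The first is at most $24w$, and the third tends to $0$ with $w$, uniformly in $k\le K$. If $D\ge3$, the second is at most $24k^2/(T(Mk^2w)^{D-2})\le24/M$. If $D=2$, it is at most $24KG(w)/T\le C/b^2$.

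So we can choose $b$ and $M$, and then $w_0$, to make the right side at most $f_{\min}^2/4$. The triangle inequality yields

$$\mathbb E\big[(1-\gamma\hat f_k(x))^2\mid\mathcal F_{k-1}\big]^{1/2}\le1-\gamma f(x)+\gamma f_{\min}/2\le q.$$

By induction, $\mathbb E[\rho_k(x)^2\mid\mathcal F_0]\le q^{2k}$ on $\Omega$. Finally, by Lemma 2,

$$\mathbb E[\|g_k\|_*^2\,\mathbb I_\Omega]\le q^{2k}\int_S\frac{\mathbb P(\{x\in A\}\cap\Omega)}{\omega(x)}\,dx\le Cq^{2k}\int_S\omega\le Cq^{2k}w^2.\qquad∎$$

**Lemma 4.** *On $\Omega$,*

$$\|\phi_k\|_2\le C\|g_{k-1}\|_*,\qquad\Big|\int\phi_kf\Big|\le Ch_k^\beta w\|g_{k-1}\|_*,\qquad\|\phi_k\|_{-1}\le Ch_k^{1/2}w\|g_{k-1}\|_*.$$

*Proof.* Drop the indices. The first bound follows from (6), Young's inequality and (8). For the other two, put $\mathcal Du(x)=u(x)-\int W(x,z)u(z)\,dz$, so that $\int\phi u=\int g\,\mathcal Du$. Taking $u=f$ and using (6) and (8) gives the second bound.

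Let now $u\in C_c^\infty(\mathbb R^D)$ and $x\in S$. By (6) and integration along the rays from $x$,

$$|\mathcal Du(x)|\le Ch^{-D}\int_{B(x,5h)}|u(x)-u(z)|\,dz\le C\int_{B(x,5h)}\frac{\|\nabla u(z)\|}{\|x-z\|^{D-1}}\,dz.$$

Since $\int_{B(x,5h)}\|x-z\|^{1/2-D}dz\le Ch^{1/2}$, the Cauchy–Schwarz inequality gives

$$|\mathcal Du(x)|^2\le Ch^{1/2}\int_{B(x,5h)}\|\nabla u(z)\|^2\,\|x-z\|^{3/2-D}\,dz.$$

Proposition 3, applied on dyadic annuli around $z$, gives

$$\int_{S\cap B(z,5h)}\omega(x)\|x-z\|^{3/2-D}\,dx\le Cw^2\sum_{j\ge0}(2^{-j}h)^{1/2}\le Cw^2h^{1/2}.$$

Hence $\int_S\omega|\mathcal Du|^2\le Chw^2\int\|\nabla u\|^2$. The third bound follows from $|\int\phi u|\le\|g\|_*(\int_S\omega|\mathcal Du|^2)^{1/2}$. ∎

### 4.4 Proof of the theorem for model $\mathcal M$

*Proof of Theorem 1.* Apply (2) to $\phi_k$, and then Lemma 4. On $\Omega$,

$$\mathbb E[\varepsilon_k^2\mid\mathcal F_{k-1}]\le C\Big(\frac1{m_k}+\frac{h_kw^2}{m_k\tau}+h_k^{2\beta}w^2\Big)\|g_{k-1}\|_*^2.$$

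By (5), the bracket is at most $Ck^{4\beta}(n^{-1}+w^3/T+w^{2\beta+2})$. By (4) and $2\beta\ge D-1$, this is at most $Ck^{4\beta}w^{D+1}$. Lemma 3 then gives

$$\mathbb E[\varepsilon_k^2\,\mathbb I_\Omega]^{1/2}\le Ck^{2\beta}q^k\,w^{(D+3)/2},$$

and the coefficients $k^{2\beta}q^k$ are summable. By (8), Lemma 3 and $q^K\le w^D$,

$$\mathbb E\Big[\Big(\int g_K\Big)^2\mathbb I_\Omega\Big]\le Cw^4q^{2K}\le Cw^{D+3}.$$

The identity (7) and Minkowski's inequality bound the risk on $\Omega$. On $\Omega^c$ the truncated error is bounded, and $\mathbb P(\Omega^c)\le Cw^{D+3}$. ∎

### 4.5 Proofs for model $\mathcal M_0$

**A family of supports.** Write $x=(x',x_D)$. Fix a $C^\infty$ convex body $S^0\subset B(0,R)\cap\{x_D\ge0\}$ with rolling radius $2r_0$, whose boundary contains a neighborhood of $0$ in $\{x_D=0\}$. The $2r_0$-neighborhood of a small smooth convex body with a flat face will do.

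Fix a nonzero $C^\infty$ function $\theta:\mathbb R^{D-1}\to[0,1]$, supported in the unit ball and of small $C^2$ norm. For $v\le v_0$, with $v_0$ small, let $z_1,\dots,z_J$ be the points of $3v\mathbb Z^{D-1}$ in a small fixed ball around $0$. Then $J\asymp v^{1-D}$. Put $\theta_j(x')=v^2\theta((x'-z_j)/v)$ and

$$E_j=\{0\le x_D<\theta_j(x')\},\qquad\Pi_j=(z_j+[-v,v]^{D-1})\times[0,2v^2].$$

For $\xi\in\{0,1\}^J$, let $S^\xi=S^0\setminus\bigcup_{\xi_j=1}E_j$. This set is the image of $S^0$ under $x\mapsto(x',x_D+\chi(x_D)\sum_j\xi_j\theta_j(x'))$, where $\chi$ is a fixed cutoff near $0$. The map is close to the identity in $C^2$. Reach is stable under such maps [12, Theorem 4.19], so $S^\xi\in\mathcal S$. The boundaries are smooth, with uniform $C^2$ bounds.

With $F=\sum_j\xi_j$, we have $|S^\xi|=|S^0|-|E_1|F$ and

$$|E_1|^2J\asymp v^{D+3}.\tag{10}$$

It therefore suffices to bound from below the Bayes risk $\mathbb EH^2$, where $H=\check F-F$ and $\check F$ is an estimator with values in $[0,J]$.

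*Proof of Theorem 2, first point.* Give $\xi$ a prior proportional to $|S^\xi|$. The joint law of $(\xi,Y)$ is then proportional to $\int_{S^\xi}\mathbb P_x^\xi\,dx$, where $\mathbb P^\xi_x$ is the law of the motion in $S^\xi$ started at $x$.

Let $N_j$ be the event that the path avoids $B_j=B((z_j,0),2v)$ during $[0,T]$. Flipping $\xi_j$ changes the domain only in the interior of $B_j$. By pathwise uniqueness [20], the joint law restricted to $N_j$ is invariant under this flip. For $Z=\sum_j(1-2\xi_j)\mathbb I_{N_j}$, this invariance gives

$$\mathbb E[HZ]=\tfrac12\sum_j\mathbb P(N_j),\qquad\mathbb EZ^2=\sum_j\mathbb P(N_j).$$

Thus $\mathbb EH^2\ge\frac14\sum_j\mathbb P(N_j)$.

There is a Lipschitz function $0\le u\le1$ that vanishes near $B_j$, equals $1$ outside $B((z_j,0),\sqrt v)$, and satisfies $\int\|\nabla u\|^2\le C/G(v)$. If $D\ge3$, interpolate linearly between the radii $3v$ and $4v$. If $D=2$, interpolate logarithmically between $3v$ and $\sqrt v$.

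Let $P_t^j$ be the semigroup killed on $B_j$, acting on $L^2$ of the uniform law on $S^\xi$. By positivity, and by Jensen's inequality for the spectral measure of $u$,

$$\mathbb P(N_j\mid\xi)\ge\langle u,P_T^ju\rangle\ge\|u\|^2e^{-T\mathcal E(u)/\|u\|^2}\ge\tfrac12e^{-CT/G(v)}.$$

With (10) we obtain, for every $v\le v_0$,

$$\sup_{\mathcal M_0}\mathbb E(\check V-|S|)^2\ge c\,v^{D+3}e^{-CT/G(v)}.\tag{11}$$

Take $v=v_0T^{-1/(D-2)}$ if $D\ge3$, and $v=v_0e^{-\sqrt T}$ if $D=2$. ∎

For the second point, the path may touch every dent $E_j$ many times between observations. We must therefore measure the effect of a dent on the transition density.

Let $p_t^\xi$ be the transition density in $S^\xi$, extended by $0$ to arrival points outside $S^\xi$. Let $\varphi_t$ be the density of $N(0,t\,\mathrm{Id})$, and fix $\eta=1/(100(D+1))$. When $\xi_j=0$, let $\xi^{+j}$ be obtained by setting $\xi_j=1$. Let $\mu$ be the measure $ds/\sqrt{s(\tau-s)}$ on $(0,\tau)$, plus a unit mass at $\tau/2$. Its total mass is $\pi+1$. Define

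$$k_j(x,y)=\int\mu(ds)\int_{\Pi_j}\varphi_{(1+\eta)s}(x-z)\,\varphi_{(1+\eta)(\tau-s)}(z-y)\,dz.$$

**Lemma 5** (Effect of one dent). *Suppose that $\tau\ge v^3$. If $\xi_j=0$ and $x,y$ are interior points of $S^{\xi^{+j}}$, then*

$$\big|p_\tau^{\xi^{+j}}(x,y)-p_\tau^\xi(x,y)\big|\le Ck_j(x,y).\tag{12}$$

*Moreover, for all $x$ and $y$,*

$$\sum_jk_j(x,y)\le Cv^{1/4}\varphi_{(1+\eta)\tau}(x-y).\tag{13}$$

*Proof.* Write $S=S^\xi$ and $S'=S\setminus E_j$. Put $u_s=p_s^{\xi^{+j}}(x,\cdot)$ and $U_s=p^\xi_{\tau-s}(\cdot,y)$. Extend $u_s$ to a Lipschitz function on $S$ by setting $u_s(z)=u_s(\bar z)$ for $z\in E_j$, where $\bar z=(z',2\theta_j(z')-z_D)$. The weak forms of the two Neumann problems give

$$\int_{S'}U_s\,\partial_su_s=-\tfrac12\int_{S'}\langle\nabla u_s,\nabla U_s\rangle,\qquad\int_Su_s\,\partial_sU_s=\tfrac12\int_S\langle\nabla u_s,\nabla U_s\rangle.$$

The integral $\int_{S'}u_sU_s$ tends to $p^\xi_\tau(x,y)$ as $s\to0$, and to $p_\tau^{\xi^{+j}}(x,y)$ as $s\to\tau$. Integrating its derivative gives

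$$p_\tau^{\xi^{+j}}(x,y)-p_\tau^\xi(x,y)=\int_0^\tau\!\!\int_{E_j}\Big(\tfrac12\langle\nabla u_s,\nabla U_s\rangle-u_s\,\partial_sU_s\Big)\,dz\,ds.$$

On $[\tau/2,\tau]$, integrate the last term by parts in $s$. There is no contribution at $s=\tau$, because $y\notin\overline{E_j}$. Every time derivative now falls on a kernel whose time is at least $\tau/2$. By Proposition 4, applied with $\eta/2$, the difference is bounded in absolute value by

$$C\int\mu(ds)\int_{E_j}\varphi_{(1+\eta/2)s}(x-\bar z)\,\varphi_{(1+\eta/2)(\tau-s)}(z-y)\,dz.$$

We have $\|z-\bar z\|\le2v^2\le2\sqrt\tau$. In the factor whose time is at least $\tau/2$, we may therefore exchange $z$ and $\bar z$, at the cost of a constant and of replacing $\eta/2$ by $\eta$. The map $z\mapsto\bar z$ preserves volume and sends $E_j$ into $\Pi_j$. This proves (12).

The integrand of $k_j$ is $\varphi_{(1+\eta)\tau}(x-y)$ times a Gaussian density in $z$, with covariance $\sigma_s^2\mathrm{Id}$, where $\sigma_s^2=(1+\eta)s(\tau-s)/\tau$. The boxes $\Pi_j$ are disjoint and lie in a slab of thickness $2v^2$. The Gaussian mass of this slab is at most $\min(1,2v^2/\sigma_s)\le(2v^2/\sigma_s)^{1/2}$. The integral of this bound against $\mu$ is at most $Cv\tau^{-1/4}\le Cv^{1/4}$, which proves (13). ∎

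**Lemma 6** (Accumulated effect). *Suppose that $\tau\ge v^3$, $T\ge G(v)$ and $\xi_j=0$. Let $d_j(x)=\|p_\tau^{\xi^{+j}}(x,\cdot)-p_\tau^\xi(x,\cdot)\|_1$ for $x$ interior to $S^{\xi^{+j}}$, and $d_j(x)=0$ otherwise. Then*

$$\sup_x\sum_{i=0}^{n}\mathbb E_x^\xi\,d_j(Y_{i\tau})\le C\big(v^{1/4}+nv^{D+1}\big).$$

*Proof.* Both kernels have mass one. So the contribution of $E_j$ to $d_j(x)$ is at most that of its complement, and (12) gives

$$d_j(x)\le C\int k_j(x,y)\,dy=C\int\mu(ds)\int_{\Pi_j}\varphi_{(1+\eta)s}(x-z)\,dz.$$

By (13), the term $i=0$ is at most $Cv^{1/4}$. When $i\tau>1$, the density of $Y_{i\tau}$ is bounded, so the term is at most $C|\Pi_j|\le Cv^{D+1}$. When $\tau\le i\tau\le1$, Proposition 4 and Gaussian convolution bound the term by $C\int_{\Pi_j}\varphi_{4i\tau}(x-z)\,dz$. Now

$$\tau\sum_{1\le i\le1/\tau}\varphi_{4i\tau}(z)\le C\int_0^2\varphi_{4t}(z)\,dt\le CG(\|z\|).$$

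By Proposition 3, these last terms add up to at most $Cv^{D+1}G(v)/\tau\le Cnv^{D+1}$. ∎

*Proof of Theorem 2, second point.* Take $v=\epsilon n^{-1/(D+1)}$, with a small constant $\epsilon\le v_0$. If $T\le G(v)$, or if $n$ is bounded, the result follows from (11). We may thus assume that $n$ is large and that $T\ge G(v)$. Then $\tau\ge G(v)v^{D+1}\ge v^3$, so Lemmas 5 and 6 apply. We use a Bayesian inequality of Chapman–Robbins type [6].

**Removing long steps.** Call a step $(x,y)$ short if $\|x-y\|^2\le20\tau\ln n$. By Proposition 4, a step is long with probability at most $Cn^{-4}$, and short steps in $S^\xi$ satisfy

$$\varphi_{(1+\eta)\tau}(x-y)\le Cn^{22\eta}p_\tau^\xi(x,y).\tag{14}$$

Modify the chain by sending it to an absorbing state $\dagger$ instead of each long step, and with probability $n^{-2}$ instead of each short step. From any position, the probability of going to $\dagger$ is then $n^{-2}(1+O(n^{-2}))$.

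Let $\mathbb Q^\xi$ be the law of the modified sequence. It is within $C/n$ of the original law in total variation. So $\mathbb EH^2$ changes by at most $CJ^2/n=o(J)$, and we may work under $\mathbb Q^\xi$.

**Likelihood ratios.** Fix $\xi$. In this step, $j$ ranges over the indices with $\xi_j=0$. We have

$$\Lambda_j:=\frac{d\mathbb Q^{\xi^{+j}}}{d\mathbb Q^\xi}=\prod_{i=1}^n(1+\ell_{j,i}),$$

where $1+\ell_{j,i}$ is the ratio of the conditional densities of $X_i$ given the past. We set $\ell_{j,i}=0$ when $X_{i-1}=\dagger$, and also when $X_{i-1}\in E_j$, in which case the product is already zero. Under $\mathbb Q^\xi$, each $\ell_{j,i}$ has conditional mean zero. We claim that, almost surely,

$$\sum_j|\ell_{j,i}|\le2\ \text{ for all }i,\qquad\mathbb E\Big[\sum_{i>s}|\ell_{j,i}|\,\Big|\,X_1,\dots,X_s\Big]\le\frac18\ \text{ for all }j\text{ and }s\ge0.\tag{15}$$

For the first inequality, at most one $j$ has $X_i\in E_j$, and it contributes at most $1$. For a short step, the other indices contribute at most $Cv^{1/4}n^{22\eta}$ in total, by (12), (13) and (14). This tends to $0$ by the choice of $\eta$. For a step to $\dagger$ they contribute $O(Jn^{-2})$, and for $i=1$ they contribute $O(J|E_1|)$.

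For the second inequality, $\mathbb E|\ell_{j,1}|\le C|E_1|$. For $i\ge2$, the conditional mean of $|\ell_{j,i}|$ is the $L^1$ distance between the two modified kernels. It is at most $d_j(X_{i-1})$, since the same modification is applied to both. Away from $\dagger$, the modified kernel is dominated by $p_\tau^\xi$. Lemma 6 thus bounds the expectation in (15) by $C(v^{1/4}+\epsilon^{D+1})$, which is at most $1/8$ for $\epsilon$ small.

Expand the product below and condition successively, as in Khas'minskii's lemma. By (15),

$$\mathbb E\prod_i(1+4|\ell_{j,i}|)\le\sum_{r\ge0}2^{-r}=2.$$

Let $\Lambda_{j,i}$ be the partial products of $\Lambda_j$. We use the orthogonality of martingale increments, the Cauchy–Schwarz inequality with (15), and the bound $(1+\ell)^2\le1+4|\ell|$ for $|\ell|\le2$. They give

$$\begin{aligned}\mathbb E\Big(\sum_j(\Lambda_j-1)\Big)^2&=\sum_i\mathbb E\Big(\sum_j\Lambda_{j,i-1}\ell_{j,i}\Big)^2\le2\sum_j\mathbb E\sum_i\Lambda_{j,i-1}^2|\ell_{j,i}|\\&\le\frac12\sum_j\mathbb E\Big[\prod_i(1+4|\ell_{j,i}|)-1\Big]\le\frac J2.\end{aligned}\tag{16}$$

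**Conclusion.** Now let $\xi$ be uniform on $\{0,1\}^J$, and put

$$Z=\sum_j\big((1-\xi_j)\Lambda_j-\xi_j\big)=\sum_{j:\,\xi_j=0}(\Lambda_j-1)+\sum_j(1-2\xi_j).$$

The first sum on the right has mean zero given $\xi$. So (16) gives $\mathbb EZ^2\le3J/2$.

Changing the measure from $\xi$ to $\xi^{+j}$ gives $\mathbb E[(1-\xi_j)\Lambda_jH]=\mathbb E[\xi_j(H+1)]$. Hence $\mathbb E[HZ]=J/2$, and the Cauchy–Schwarz inequality yields $\mathbb EH^2\ge J/6$. By (10), the risk for the volume is at least $cv^{D+3}$, as required. ∎

*Proof of Proposition 2.* A point of depth at most $cw^2$ lies in an open cap of the ball that has probability at most $1/n$. By the union bound, $X_1,\dots,X_{n_0}$ miss this cap with probability at least $1/2$. The point is then outside their convex hull, and so outside $\hat C$. Thus $\mathbb E|A|\ge cw^2$, and Lemma 2 gives $\mathbb E[|A|\,\mathbb I_\Omega]\ge cw^2$ for $n$ large.

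A time at least $T/4\ge1$ separates $X_{n_0}$ from $X_{n-m+1}$. Given $\mathcal F_0$, the density of $X_{n-m+1}$ is therefore bounded below by a constant. So the conditional risk is at least a constant times the variance of $m^{-1}\sum_{i\le m}\mathbb I_A(Y'_{i\tau})$, where $Y'$ is an independent stationary copy of $Y$ and $A$ is held fixed.

Expand this variance in Neumann eigenfunctions. All the terms are nonnegative. Keep the one of the first nonconstant radial eigenfunction $u$, with eigenvalue $\lambda$. It is at least

$$c\Big(\int_Au\Big)^2\frac1{m^2}\sum_{i,i'\le m}e^{-\lambda\tau|i-i'|}\ge\frac cT\Big(\int_Au\Big)^2.$$

By uniqueness for the radial differential equation, $u$ is a nonzero constant on $\partial S$. Hence $|\int_Au|\ge c|A|$ on $\Omega$, for $n$ large. Taking expectations gives the bound $cw^4/T$. ∎

## A Basic tools

Every $S\in\mathcal S$ has the following standard properties [23].

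- **(G1)** If $x\in S$ and $0\le t\le\min(\delta(x),r_0)$, there is a ball $B(o,r_0)\subset S$ with $\|x-o\|\le r_0-t$.
- **(G2)** Every point outside $S$ lies in an open ball of radius $r_0$ disjoint from $S$. In particular, $\hat C\subset S$.
- **(G3)** $\mathring S$ is a Lipschitz domain. The number, the size and the Lipschitz constants of its charts are controlled by $D$, $r_0$ and $R$.

By (G3), there are extension operators $H^1(\mathring S)\to H^1(\mathbb R^D)$ whose norms are bounded uniformly over $\mathcal S$. The Poincaré constants are also uniformly bounded [5].

**Proposition 3.**

1. *For all $y$ and $s>0$, $\int_{S\cap B(y,s)}\omega\le Cw^2s^{D-1}$.*
2. *Let $Q$ be a rectangular box with $D-1$ sides of length $\ell$. Then $\sup_x\int_QG(\|x-z\|)\,dz\le C|Q|G(\ell)$. If $\phi$ vanishes outside $Q$, then $\|\phi\|_{-1}^2\le C\|\phi\|_\infty^2|Q|^2G(\ell)$.*

*Proof.* We first show that $|\{x\in S:\delta(x)\le t\}\cap B(y,s)|\le Cts^{D-1}$. This is clear if $t\ge s$. Otherwise, by (G3), a maximal $t$-separated subset of $\partial S\cap B(y,2s)$ has at most $C(s/t)^{D-1}$ points. The balls of radius $2t$ around these points cover the set in question, which gives the bound. Integration over $t$ then gives

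$$\int_{S\cap B(y,s)}\omega\le Cs^{D-1}\int_0^\infty(1+t/w^2)^{-2}\,dt=Cs^{D-1}w^2.$$

For the second point, let $x'$ denote the projection onto the $D-1$ directions of the equal sides, and use $G(\|x-z\|)\le G(\|x'-z'\|)$. The region $\|x'-z'\|\ge\ell$ contributes at most $|Q|G(\ell)$. The rest contributes at most

$$C|Q|\ell^{1-D}\int_0^\ell G(r)r^{D-2}\,dr\le C|Q|G(\ell).$$

Finally, $\|\phi\|_{-1}^2=\iint\phi(x)\phi(z)\mathcal G(x-z)\,dx\,dz$, where the Bessel kernel satisfies $0\le\mathcal G(z)\le CG(\|z\|)$. ∎

*Proof of Proposition 1.* The i.i.d. case is immediate. For the diffusion, the extension property gives the Nash inequality

$$\|u\|_2^{2+4/D}\le C\big(\mathcal E(u)+\|u\|_2^2\big)\|u\|_1^{4/D}.$$

It implies that the transition density is at most $Cf$ at all times $t\ge1$ [10, Section 2.4]. Since $m\tau\ge1$, the left side of (2) is at most $C$ times the variance of $m^{-1}\sum_{i\le m}\phi(Y_{i\tau})$ for the stationary process.

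Let $\nu$ be the spectral measure of $\phi-\int\phi f$ for the nonnegative operator associated with $\mathcal E$. This variance is at most

$$\frac1m\int\frac{1+e^{-\lambda\tau}}{1-e^{-\lambda\tau}}\,\nu(d\lambda)\le\frac1m\int\Big(1+\frac2{\lambda\tau}\Big)\nu(d\lambda).$$

The mass of $\nu$ is at most $f_{\max}\|\phi\|_2^2$, and

$$\int\frac{\nu(d\lambda)}\lambda=\sup\Big\{\Big(\int\phi uf\Big)^2:\ \int uf=0,\ \mathcal E(u)\le1\Big\}.$$

For such a function $u$, the Poincaré inequality and the Lipschitz continuity of $f$ show that $uf$ has an extension of $H^1(\mathbb R^D)$ norm at most $C$. The supremum is therefore at most $C\|\phi\|_{-1}^2$. ∎

## B Technical results on the Neumann heat kernel

We use three known estimates for the sets $S^\xi$. Their constants depend only on the Lipschitz and $C^2$ bounds of the boundary, so they are uniform in $\xi$ and $v$.

- For every $\zeta\in(0,1)$ and $t\le1$, $p_t^\xi(x,y)\le C_\zeta\varphi_{(1+\zeta)t}(x-y)$. See [10, Section 3.2].
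- For $t\le1$, $p_t^\xi(x,y)\ge ct^{-D/2}e^{-C\|x-y\|^2/t}$. See [17, Chapter 3].
- Let $u$ solve the heat equation in $(S^\xi\cap B(y,r))\times(t-r^2,t]$, where $r\le c$, with the Neumann condition on $\partial S^\xi$. Then $r\|\nabla u(y,t)\|+r^2|\partial_tu(y,t)|\le C\sup|u|$. This follows from the local $W_p^{2,1}$ estimate for oblique derivative problems [19, Chapter VII], with $p>D+2$, applied to $u$ and then to $\partial_tu$.

By the semigroup property, the first two estimates also give $c\le p_t^\xi\le C$ for $t\ge1$.

**Proposition 4.** *For every $\zeta\in(0,1)$, all $t\le1$ and all $x,y\in S^\xi$,*

$$p_t^\xi(x,y)+\sqrt t\,\|\nabla_yp_t^\xi(x,y)\|+t\,|\partial_tp_t^\xi(x,y)|\le C_\zeta\,\varphi_{(1+\zeta)t}(x-y).$$

*If moreover $t\ge v^3$, then $p_t^\xi(x,y)\ge c_\zeta\,\varphi_{(1-\zeta)t}(x-y)$.*

*Proof.* For the upper bound, combine the first estimate, used with $\zeta/2$, and the third, used with $r=c\sqrt t$. A shift of order $\sqrt t$ in the argument of $\varphi_{(1+\zeta/2)t}$ is absorbed, up to a constant, by passing to $\varphi_{(1+\zeta)t}$.

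For the lower bound, (G1) gives two balls $B_x$ and $B_y$ of radius $c\sqrt t$, lying within $C\sqrt t$ of $x$ and $y$ respectively, whose points have depth at least $3c\sqrt t$ in $S^0$. Let $x_1\in B_x$ and $y_1\in B_y$. The body $S^0$ is convex, and $v^2\le\sqrt{v_0t}<c\sqrt t$. So the tube of radius $c\sqrt t$ around the segment $[x_1,y_1]$ is interior to $S^\xi$.

A Brownian bridge from $x_1$ to $y_1$ of duration $t'=(1-\zeta/2)t$ stays in this tube with probability bounded below. Therefore

$$p_{t'}^\xi(x_1,y_1)\ge c\,\varphi_{t'}(x_1-y_1)\ge c_\zeta\,\varphi_{(1-\zeta)t}(x-y).$$

By the second estimate, $\int_{B_x}p^\xi_{\zeta t/4}(x,\cdot)$ and $\int_{B_y}p^\xi_{\zeta t/4}(\cdot,y)$ are at least $c_\zeta$. The Chapman–Kolmogorov equation completes the proof. ∎
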